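\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Dual Free SDCA for Empirical Risk Minimization\\ with Non-convex Losses and Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Tak\'a\v{c} [arXiv:1510.06684] proved a linear rate for dual free SDCA with adaptive probabilities when every loss is convex. We extend their theorem to non-convex losses and a general metric, and place the resulting method inside a cutting-plane scheme. If only the average loss is convex, the scheme needs $\tilde O(n+n^{4/5}\Gamma^{2/5})$ loss evaluations, where $\Gamma$ is the average condition number. The best previous dimension-free bound was $\tilde O(n+n^{3/4}\Gamma^{1/2})$. The new bound also holds for vector-valued linear predictors, where it is optimal up to logarithms. For convex losses, the same method removes the $k$ largest eigenvalues of the data from the accelerated rate at an additive cost of $\tilde O(k)$ passes.
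\end{abstract}

\section{Introduction}
Consider examples $X_1,\dots,X_n\in\R^{d\times m}\setminus\{0\}$, losses $\phi_1,\dots,\phi_n:\R^m\to\R$ and $\lambda>0$. Regularized Empirical Risk Minimization (ERM) asks for
\begin{equation}\label{P}\tag{P}
\min_{w\in\R^d}P(w):=f(w)+\tfrac\lambda2\norm w^2,\qquad f=\sum_{i=1}^nf_i,\quad f_i(w)=\tfrac1n\phi_i(X_i^\top w).
\end{equation}
Our main interest is the scalar case $m=1$, where we write $x_i$ for $X_i$. Let $\Gamma$ be the average condition number, defined in \eqref{Gamma}. The notation $\tilde O$ hides logarithms of $n$, $\Gamma$ and the accuracy.

Shalev-Shwartz \cite{ss15} introduced a version of Stochastic Dual Coordinate Ascent (SDCA) that uses no dual objective, and Csiba and Richt\'arik \cite{cr} analysed it for arbitrary fixed samplings. Following \cite{cqr}, He and Tak\'a\v{c} \cite{ht} let the probabilities depend on the current residues. Their theorem assumes convex losses and gives $\tilde O(n+\Gamma)$ updates in the worst case. For convex losses, acceleration reduces this to $\tilde O(n+\sqrt{n\Gamma})$ \cite{ssz,appa,catalyst}, and further if the examples have very different norms \cite{nuacdm}.

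It is remarked in \cite{ht} that convexity of $f$ alone suffices for a weaker result. The best dimension-free bound we know in that setting is
\begin{equation}\label{old}
\tilde O(n+n^{3/4}\Gamma^{1/2}),
\end{equation}
attained by accelerated dual free SDCA \cite{ss16} and by Katyusha~X \cite{kx}. For the quadratics arising in PCA there is a refinement by the stable rank \cite{garber}, with the same worst case. Zhou and Gu \cite{zg} showed that \eqref{old} is optimal for linear-span methods on general average-smooth finite sums. We show that it is not optimal for \eqref{P}.

\paragraph{Assumptions.}
Each $\nabla\phi_i$ is $\tilde L_i$-Lipschitz, with $\tilde L_i>0$, and $P$ is $\frac\lambda2$-strongly convex, with minimizer $w^*$ and minimum $P^*$. The second assumption holds whenever $f$ is convex. \emph{No individual loss has to be convex.} Let $l_i\in[0,\tilde L_i]$ be such that $\phi_i+\frac{l_i}2\norm\cdot^2$ is convex; $l_i=\tilde L_i$ always works. Put
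\begin{equation}\label{Gamma}
v_i=\norm{X_i}_2\norm{X_i}_F,\qquad \Gamma=\frac1{n\lambda}\sum_i\tilde L_iv_i,\qquad \Gamma^-=\frac1{n\lambda}\sum_il_iv_i .
\end{equation}
For $m=1$ we have $v_i=\norm{x_i}^2$, and $\Gamma$ is the trace of $\Sigma=\frac1{n\lambda}\sum_i\tilde L_ix_ix_i^\top$. In this case $\Gamma_k$ denotes the sum of all but the $k$ largest eigenvalues of $\Sigma$. A \emph{call} evaluates one loss and its gradient at one point. A \emph{pass} is $n$ calls.

\subsection{Contributions}
Theorem~\ref{thm:step} generalizes the theorem of \cite{ht}. Our main result, Theorem~\ref{thm:main}, builds on it to solve \eqref{P} with
\[
\tilde O(n+n^{4/5}\Gamma^{2/5})
\]
calls. Compared with \eqref{old}, the number of passes falls from $(\Gamma^2/n)^{1/4}$ to $(\Gamma^2/n)^{1/5}$. This is a polynomial gain throughout the range $\Gamma\gg\sqrt n$ in which \eqref{old} is superlinear. For $m=1$ and $\Gamma\le n^{7/4}$, the amortized work per call is $O(d)$, as in SDCA. For the convex losses of \cite{ht} we obtain $\tilde O(nk+\sqrt{n\Gamma_k})$ calls for every $k\ge1$. As a complement, Proposition~\ref{prop:lower} shows that the exponents $4/5$ and $2/5$ cannot be improved when $m$ is unrestricted.

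We use several known ideas. The potential for the inner method comes from \cite{ss15,ht}. Acceleration through proximal subproblems comes from \cite{ssz,appa,catalyst}, and our stopping test is a relative error criterion like that of \cite{ms}. Low-rank metrics for variance reduction appear in \cite{gos}, and we build ours with Frequent Directions \cite{fd}. The cutting-plane routine is Vaidya's \cite{vaidya}, with a regularized hybrid barrier as in \cite{lsw}. Its log-determinant guarantee resembles that of the second-order perceptron \cite{ccg}. Cutting planes and acceleration were combined in a different way in \cite{bl}.

\section{The Dual Free SDCA Algorithm with Cutting Planes}
Fix a symmetric matrix $R\succeq\lambda I$. Write $\norm h_R^2=h^\top Rh$, $\norm g_*^2=g^\top R^{-1}g$ and $B=R-\lambda I$. For a given $u$, the inner method minimizes
\[
G(w)=P(w)+\tfrac12\norm{w-u}_B^2 .
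\]
It keeps $w\in\R^d$ and $\alpha_1,\dots,\alpha_n\in\R^m$ related by
\begin{equation}\label{inv}
Rw=Bu+\tfrac1n\textstyle\sum_iX_i\alpha_i .
\end{equation}
The dual residues are $\kappa_i=\nabla\phi_i(X_i^\top w)+\alpha_i$. Set $r_i=\frac1nX_i\kappa_i$ and $I_r=\{i:r_i\ne0\}$. As in \cite{cqr}, a probability vector $p$ is \emph{coherent} if it is positive on $I_r$. One update draws $i\sim p$ and sets
\begin{equation}\label{update}
\alpha_i\leftarrow\alpha_i-\frac\theta{p_i}\kappa_i,\qquad w\leftarrow w-\frac\theta{p_i}R^{-1}r_i ,
\end{equation}
which preserves \eqref{inv}. The following condition replaces convexity of the losses.

\begin{definition}[Admissibility]
A pair $(R,q)$ with $q\in\R^n_{>0}$ is \emph{admissible} if, for all $w,w'$,
\begin{equation}\label{adm}
\sum_i\frac{\norm{\nabla f_i(w)-\nabla f_i(w')}_*^2}{q_i}\le2\ip{\nabla f(w)-\nabla f(w')}{w-w'}+\norm{w-w'}_R^2 .
\end{equation}
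For an integer $T\ge2$, it is \emph{$T$-admissible} if in addition
\[
\textstyle\sum_iq_i=n,\qquad R\succeq\lambda T^2I,\qquad \ln\det\big(R/(\lambda T^2)\big)\le2T .
\]
\end{definition}

Both algorithms below use a $T$-admissible pair. Algorithm~\ref{alg:inner} runs the updates until a test succeeds. Each round of Algorithm~\ref{alg:outer} uses the result either to decrease $P$ or to make a cut that localizes $w^*$.

\begin{algorithm}[h]
\caption{Adaptive dual free SDCA in the metric $R$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $u$
\STATE Set $\alpha_i=-\nabla\phi_i(X_i^\top u)$ for all $i$, and $w=u-R^{-1}\nabla P(u)$
\FOR{$\lceil8n\ln(7n)\rceil$ steps}
\STATE Choose $(p,\theta)$ by the fixed or the adaptive rule of Lemma~\ref{lem:prob}, and apply \eqref{update}
\ENDFOR
\STATE \textbf{if} $\ip{\nabla P(w)}{u-w}\ge\frac12\norm{\nabla P(w)}_*^2$ \textbf{then} return $w$ \textbf{else} go to line 2
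\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Dual free SDCA with cutting planes}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Delta_0\ge P(0)-P^*$ and $\epsilon>0$
\STATE Set $C_0=5000$, $\tau=1/(16C_0T)$, $y=0$, $\Delta=\Delta_0$
\WHILE{$\Delta>\epsilon$}
\STATE Set $y_0=y$, $\varrho=\sqrt{4\Delta/(\lambda T)}$, $\xi=0$, and discard all cuts
\FOR{$5/\tau$ rounds}
\STATE Let $z$ be the output of Algorithm~\ref{alg:inner} at $u=(1-\tau)y+\tau(y_0+\varrho\xi)$
\STATE Set $g=\nabla P(z)$; \textbf{if} $g=0$ \textbf{then} return $z$
\IF{$P(z)\le P(y)-\tau\Delta/4$}
\STATE $y\leftarrow z$
\ELSE
\STATE Add the cut $c=\sqrt{8\tau/(\lambda T)}\,g/\norm g_*$ and move $\xi$ to the next center of Lemma~\ref{lem:cut}
\ENDIF
\ENDFOR
\STATE $\Delta\leftarrow\Delta/2$
\ENDWHILE
\STATE Return $y$
\end{algorithmic}
\end{algorithm}

\paragraph{The method as a reduced variance proximal scheme.}
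By \eqref{inv}, $\sum_ir_i=\nabla G(w)$, so \eqref{update} is an unbiased preconditioned gradient step on $G$. Standard acceleration takes $R=\lambda T^2I$ and about $T$ rounds. The left side of \eqref{adm} is then bounded by a quadratic form of trace $\lambda\Gamma^2/(nT^2)$. Dominating this form in every direction can require $T^4\ge\Gamma^2/n$, which gives \eqref{old}. However, the form exceeds $\lambda T^2$ in at most $\Gamma^2/(nT^4)$ eigendirections. We enlarge $R$ in those directions, and the cutting planes handle them in about that many additional rounds. The two costs balance at $T^5=\Gamma^2/n$.

\section{Convergence analysis}
All proofs are in the Appendix. Let $\hat w$ minimize $G$, put $\hat\alpha_i=-\nabla\phi_i(X_i^\top\hat w)$, and define
\[
D=\sum_i\frac1{q_i}\big\|\tfrac1nX_i(\alpha_i-\hat\alpha_i)\big\|_*^2+\norm{w-\hat w}_R^2 .
\]

\begin{theorem}\label{thm:step}
Let $(R,q)$ be admissible, let \eqref{inv} hold, let $p$ be coherent and let $\theta>0$. The value $D^+$ of the potential after one update satisfies
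\begin{equation}\label{step}
\E[D^+]-(1-\theta)D\le\sum_{i\in I_r}\Big(-\frac\theta{q_i}\Big(1-\frac\theta{p_i}\Big)+\frac{\theta^2}{p_i}\Big)\norm{r_i}_*^2 .
\end{equation}
\end{theorem}

Suppose $m=1$ and all losses are convex and $L$-smooth. Then $R=\lambda I$, $q_i=Lv_i/(n\lambda)$ is admissible by cocoercivity, and \eqref{step} multiplied by $L$ is exactly Theorem~1 of \cite{ht}. In general, the right side of \eqref{step} is nonpositive as long as
\[
\theta\le\Theta(r,p):=\frac{\sum_{i\in I_r}q_i^{-1}\norm{r_i}_*^2}{\sum_{i\in I_r}(1+q_i^{-1})p_i^{-1}\norm{r_i}_*^2}.
\]
The probabilities can be optimized as in \cite{ht}.

\begin{lemma}\label{lem:prob}
Let $(R,q)$ be admissible with $\sum_iq_i=n$. The \emph{fixed rule} is $p_i=(1+q_i)/(2n)$, $\theta=1/(2n)$. The \emph{adaptive rule} is $p_i\propto(1+q_i^{-1})^{1/2}\norm{r_i}_*$, $\theta=\Theta(r,p)$, and it maximizes $\Theta(r,\cdot)$. Both rules have $\theta\ge1/(2n)$ and $\E[D^+]\le(1-\theta)D$.
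\end{lemma}

If $I_r$ is empty, the adaptive rule is understood to be the fixed one. We can now state the main result. One may always take $\Delta_0=\norm{\nabla P(0)}^2/\lambda$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le\Delta_0/2$. With a $T$-admissible pair and either rule, Algorithm~\ref{alg:outer} almost surely returns a point $y$ with $P(y)-P^*\le\epsilon$. The expected number of updates is
\[
O\big(nT\ln(7n)\ln(\Delta_0/\epsilon)\big).
\]
Under the fixed rule this also bounds the expected number of calls. A $T$-admissible pair can be computed, without any calls, for each of the following values of $T$:
\begin{enumerate}
\item[(a)] $T=O\big(1+(\Gamma^2/n)^{1/5}\big)$, for every $m$;
\item[(b)] $T=O\big(1+(\Gamma/n)^{1/2}+(\Gamma\Gamma^-/n)^{1/5}\big)$, if $m=1$;
\item[(c)] $T=O\big(k\ln(3+\Gamma)+(\Gamma_k^2/n)^{1/5}\big)$ for any $k\ge1$, if $m=1$;
\item[(d)] $T=O\big(k\ln(3+\Gamma)+(\Gamma_k/n)^{1/2}\big)$ for any $k\ge1$, if $m=1$ and all losses are convex.
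\end{enumerate}
For $m=1$ and the fixed rule, the expected number of arithmetic operations, including preprocessing, is $O\big(d\,(n\ln(7n)+T^2)\,T\ln(\Delta_0/\epsilon)\big)$. All constants are absolute.
\end{theorem}

Operation counts assume exact arithmetic and the usual cost of a singular value decomposition. Part (a) is tight up to logarithms for the class on which it is stated.

\begin{proposition}\label{prop:lower}
Fix $n$ and $\Gamma>0$. Suppose a randomized algorithm knows $X_i,\tilde L_i,\lambda$ and makes at most $N$ calls. Suppose also that, on every instance with convex $f$ and condition number at most $\Gamma$ (with any $d,m$), it returns $w$ with $P(w)-P^*\le10^{-4}(P(0)-P^*)$ with probability at least $2/3$. Then $N=\Omega\big(n+n^{4/5}\Gamma^{2/5}/\ln(2n)\big)$.
\end{proposition}

Relative to \cite{ss16,kx}, part (a) lowers the exponent and needs no assumption on the spectrum of the data. It is consistent with \cite{zg}, whose components depend on many directions each. Part (b) interpolates between this bound and the accelerated rate for convex losses. Ordinary preconditioning \cite{lfy} measures strong convexity in the new metric, so it can pay for the largest eigenvalue of $R$. We pay only for its log-determinant.

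Part (d) improves the accelerated rate under the hypotheses of \cite{ht} when the spectrum decays. If the $j$-th eigenvalue of $\Sigma$ is $O(\Gamma j^{-a})$ for a fixed $a>1$, and $\Gamma\ge n$, it gives $\tilde O((\Gamma/n)^{1/(a+1)})$ passes in place of $(\Gamma/n)^{1/2}$. Bounds of this kind were known for ridge regression \cite{gos}. The spectral rates of \cite{agmas} require a quadratic objective or a Lipschitz Hessian.

The result has limits. Plain cutting-plane methods use $\tilde O(\min\{n,d\})$ passes \cite{vaidya,lsw}, so our bounds are of interest when $T$ is below this number. For convex losses with a flat spectrum we do not improve on \cite{ssz,nuacdm}. If the losses are convex, $m=1$ and arithmetic is not counted, $\tilde O(n)$ calls are enough \cite{dong}; that method needs individual convexity. Proposition~\ref{prop:lower} uses $m>1$, and optimality for scalar predictors remains open. Finally, the improved exponent comes from the metric and the cuts, and it holds already for the fixed rule. The constants are large, and we report no experiments.

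\section*{Appendix}
For two points $w,w'$ we abbreviate
\[
h=w-w',\qquad d_i=\nabla f_i(w)-\nabla f_i(w'),\qquad \mathcal E=\textstyle\sum_i\ip{d_i}h .
\]
Strong convexity of $P$ gives $\mathcal E\ge-\frac\lambda2\norm h^2$.

\subsection*{A\quad The one-step bound}
\begin{proof}[Proof of Theorem~\ref{thm:step}]
Take $w'=\hat w$ and put $a_i=\frac1nX_i(\alpha_i-\hat\alpha_i)$, so that $r_i=a_i+d_i$. For every real $\beta$,
\[
\norm{a_i-\beta r_i}_*^2-\norm{a_i}_*^2=\beta\big(-\norm{a_i}_*^2+\norm{d_i}_*^2-(1-\beta)\norm{r_i}_*^2\big).
\]
Apply this with $\beta=\theta/p_i$, and note that $\norm{a_i}_*=\norm{d_i}_*$ for $i\notin I_r$. The expected change of the first part of $D$ is therefore
\[
-\theta\sum_{i=1}^n\frac{\norm{a_i}_*^2}{q_i}+\theta\sum_{i=1}^n\frac{\norm{d_i}_*^2}{q_i}-\sum_{i\in I_r}\frac\theta{q_i}\Big(1-\frac\theta{p_i}\Big)\norm{r_i}_*^2 .
\]
Since $\sum_ir_i=\nabla G(w)-\nabla G(\hat w)=\sum_id_i+Rh$, the expected change of $\norm h_R^2$ is
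\[
-2\theta\big(\mathcal E+\norm h_R^2\big)+\sum_{i\in I_r}\frac{\theta^2}{p_i}\norm{r_i}_*^2 .
\]
Add the two expressions and use \eqref{adm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
If $I_r$ is empty, the right side of \eqref{step} vanishes. Otherwise, substitution shows that the fixed probabilities give $\Theta=1/(2n)$. By Cauchy--Schwarz, the denominator of $\Theta$ is at least $\big(\sum_i(1+q_i^{-1})^{1/2}\norm{r_i}_*\big)^2$, with equality for the adaptive probabilities. Now apply Theorem~\ref{thm:step}.
\end{proof}

\subsection*{B\quad The complexity bound}
We need three lemmas. The first uses the following guarantee of Frequent Directions \cite{fd}. Given $M=\sum_{j=1}^Jy_jy_j^\top$ with $y_j\in\R^d$, and an integer $k\ge1$, one can compute deterministically in $O(Jdk)$ operations a factored matrix $S\succeq0$ of rank $O(k)$ and an orthogonal projector $\Pi$ of rank at most $k$ such that
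\begin{equation}\label{fd}
S\preceq M\preceq S+\frac{\tr M}kI,\qquad \tr\big((I-\Pi)M\big)\le2\sum_{j>k}\lambda_j(M).
\end{equation}
Here $\lambda_j(M)$ are the eigenvalues in decreasing order.

\begin{lemma}\label{lem:metric}
Let $T\ge2$ be an integer. Suppose that either (i) $T^5\ge\Gamma^2/n$, or (ii) $m=1$, $T^2\ge\Gamma/n$ and $T^5\ge2\Gamma\Gamma^-/n$. Then one can compute an admissible pair with $\sum_iq_i=n$ and $R=\lambda T^2I+S$, where $S\succeq0$ has rank $O(T)$ and $\ln\det(R/(\lambda T^2))\le T$.
\end{lemma}
\begin{proof}
Put $q_i=\tilde L_iv_i/(\lambda\Gamma)$, $\beta=\Gamma/(nT^2)$ and $\delta_i=\nabla\phi_i(X_i^\top w)-\nabla\phi_i(X_i^\top w')$. For any $R\succeq\lambda T^2I$,
\begin{equation}\label{var}
\sum_i\frac{\norm{d_i}_*^2}{q_i}\le\frac\beta n\sum_i\frac{\norm{X_i}_2^2}{v_i}\,\frac{\norm{\delta_i}^2}{\tilde L_i}.
\end{equation}
In case (i), use $\norm{\delta_i}\le\tilde L_i\norm{X_i^\top h}$. The right side of \eqref{var} is at most $h^\top Mh$, where
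\[
M=\frac\beta n\sum_i\frac{\norm{X_i}_2^2}{v_i}\tilde L_iX_iX_i^\top,\qquad \tr M=\beta\lambda\Gamma\le\lambda T^3 .
\]
In case (ii), $\delta_i=s_ix_i^\top h$ for some $s_i\in[-l_i,\tilde L_i]$, and $s_i^2/\tilde L_i\le|s_i|\le s_i+2l_i$. The right side of \eqref{var} is then at most $\beta\mathcal E+h^\top Mh$, where $\beta\le1$ and
\[
M=\frac{2\beta}n\sum_il_ix_ix_i^\top,\qquad\tr M=2\beta\lambda\Gamma^-\le\lambda T^3 .
\]
Because $\mathcal E\ge-\frac\lambda2\norm h^2$, in both cases \eqref{var} is at most $2\mathcal E+h^\top(M+\lambda I)h$.

Take $S$ from \eqref{fd} with $k=2T$. Then $M+\lambda I\preceq S+(\lambda T^2/2+\lambda)I\preceq R$, which proves \eqref{adm}. Finally, $\ln\det(R/(\lambda T^2))\le\tr S/(\lambda T^2)\le T$.
\end{proof}

\begin{lemma}\label{lem:inner}
For a $T$-admissible pair, each attempt of Algorithm~\ref{alg:inner} passes its test with probability at least $1/2$.
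\end{lemma}
\begin{proof}
For any $w,w'$, let $s=\norm{\sum_id_i}_*$. Cauchy--Schwarz and \eqref{adm} give
\[
s^2\le n\sum_i\norm{d_i}_*^2/q_i\le n\big(2s\norm h_R+\norm h_R^2\big).
\]
Hence
\begin{equation}\label{lip}
s\le3n\norm h_R,\qquad\sum_i\norm{d_i}_*^2/q_i\le7n\norm h_R^2,\qquad\norm{\nabla G(w)-\nabla G(w')}_*\le4n\norm h_R .
\end{equation}
Put $\rho=\norm{u-\hat w}_R$. Both the initial state and $(\hat w,\hat\alpha)$ satisfy \eqref{inv}. Thus initially $a_i=\nabla f_i(\hat w)-\nabla f_i(u)$ and $R(w-\hat w)=\sum_ia_i$, so $D\le16n^2\rho^2$ by \eqref{lip}. By Lemma~\ref{lem:prob}, the last iterate $z$ has $\E\norm{z-\hat w}_R^2\le16n^2\rho^2(7n)^{-4}$. Markov's inequality gives $\norm{z-\hat w}_R\le\rho/(7n)$ with probability at least $1/2$.

Since $T\ge2$, we have $\frac34R\preceq B\preceq R$. On the event above,
\[
\norm{\nabla G(z)}_{B^{-1}}\le\tfrac2{\sqrt3}\cdot\tfrac47\rho\le\tfrac{\sqrt3}2\cdot\tfrac67\rho\le\norm{z-u}_B .
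\]
Write $\nabla G(z)=g+B(z-u)$ with $g=\nabla P(z)$, and square. This yields $2\ip g{u-z}\ge\norm g_{B^{-1}}^2\ge\norm g_*^2$.
\end{proof}

The third lemma is a variant of the analyses in \cite{vaidya,lsw}. We prove the form we need.

\begin{lemma}\label{lem:cut}
There is a deterministic rule which starts at $\xi_0=0$ and, after receiving nonzero vectors $c_1,\dots,c_t\in\R^d$, produces a center $\xi_t$ with the following property. If some $\xi^*$ satisfies $\ip{c_t}{\xi_{t-1}-\xi^*}\ge1$ for $t=1,\dots,K$, then
\[
K\le C_0\Big(\norm{\xi^*}^2+\ln\det\Big(I+\sum_{t=1}^Kc_tc_t^\top\Big)\Big),\qquad C_0=5000 .
\]
Step $t$ takes $O(dt^2)$ operations.
\end{lemma}
\begin{proof}
Let $\eta=1/50$. Define recursively
\[
b_t=\eta^{-1}\norm{c_t}_{H_{t-1}(\xi_{t-1})^{-1}},\qquad s_t(\xi)=b_t+\ip{c_t}{\xi_{t-1}-\xi},\qquad H_t(\xi)=I+\sum_{j\le t}\frac{c_jc_j^\top}{s_j(\xi)^2}.
\]
On the convex domain where $s_1,\dots,s_t$ are positive, put
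\[
\Phi_t=\tfrac12\ln\det H_t+\eta\Big(\tfrac12\norm\xi^2-\sum_{j\le t}\ln\frac{s_j}{b_j}\Big),\qquad\nu_t=\norm{\nabla\Phi_t}_{H_t^{-1}} .
\]
To obtain $\xi_t$, start at $\xi_{t-1}$ and repeat $\xi\leftarrow\xi-\frac{\eta^2}{32\nu_t}H_t^{-1}\nabla\Phi_t$ until $\nu_t(\xi)\le\eta^2/2$. Note that $\nu_0(0)=0$ and $\inf\Phi_0=0$.

\emph{Local bounds.} Drop the index $t$. At a point $\xi$, put $a_j=c_j/s_j(\xi)$, $\Lambda_{jl}=a_j^\top H^{-1}a_l$ and $\sigma_j=\Lambda_{jj}$. Then $0\preceq\Lambda\preceq I$, so $\sum_l\Lambda_{jl}^2\le\sigma_j\le1$. Let $V=\frac12\ln\det H$, and for a direction $h$ let $e_j=\ip{a_j}h$. Differentiation gives
\[
\nabla V=\sum_j\sigma_ja_j,\qquad h^\top\nabla^2V\,h=3\sum_j\sigma_je_j^2-2\sum_{j,l}\Lambda_{jl}^2e_je_l .
\]
The last sum is nonnegative by the Schur product theorem, and it is at most $\sum_j\sigma_je_j^2$. The bracket in $\Phi$ has Hessian $H$. Hence $\eta H\preceq\nabla^2\Phi\preceq4H$.

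If $\norm h_{H(\xi)}\le\frac12$, then all $|e_j|\le\frac12$. So $\xi+h$ is in the domain and $\frac49H(\xi)\preceq H(\xi+h)\preceq4H(\xi)$. For such $h$,
\begin{equation}\label{taylor}
\tfrac{2\eta}9\norm h_{H(\xi)}^2\le\Phi(\xi+h)-\Phi(\xi)-\ip{\nabla\Phi(\xi)}h\le8\norm h_{H(\xi)}^2 .
\end{equation}
If $\nu(\xi)\le\eta/9$, the lower bound gives $\Phi\ge\Phi(\xi)$ on the boundary of this ellipsoid, and by convexity also outside it. Minimizing the lower bound inside the ellipsoid gives
\begin{equation}\label{gap}
\Phi(\xi)-\inf\Phi\le\frac{9\nu(\xi)^2}{8\eta}.
\end{equation}

\emph{Adding a cut.} Work at $\xi_{t-1}$, with $H=H_{t-1}$ and $a=c_t/b_t$, so that $\norm a_{H^{-1}}=\eta$. At this point $\Phi_t=\Phi_{t-1}+\frac12\ln(1+\eta^2)$. With $\zeta_j=a_j^\top H^{-1}a$, the Sherman--Morrison formula gives
\[
\nabla\Phi_t-\nabla\Phi_{t-1}=\Big(\eta+\frac{\eta^2}{1+\eta^2}\Big)a-\frac1{1+\eta^2}\sum_{j<t}\zeta_j^2a_j .
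\]
Since $\Lambda\preceq I$ and $\sum_{j<t}a_ja_j^\top\preceq H$, the last sum has $H^{-1}$-norm at most $\sum_j\zeta_j^2\le\eta^2$. Using $H_t\succeq H$, we get
\[
\nu_t(\xi_{t-1})\le\eta^2/2+(\eta+\eta^2)\eta+\eta^2\le3\eta^2\le\eta/9 .
\]
By \eqref{gap}, $\Phi_t(\xi_{t-1})-\inf\Phi_t\le\frac{81}8\eta^3$. By \eqref{taylor}, each recentering step lowers $\Phi_t$ by at least $\eta^4/128$, so there are $O(1)$ such steps. Moreover,
\[
\inf\Phi_t\ge\inf\Phi_{t-1}+\tfrac12\ln(1+\eta^2)-\tfrac{81}8\eta^3\ge\inf\Phi_{t-1}+\eta^2/4 .
\]

\emph{Conclusion.} The hypothesis gives $s_t(\xi^*)\ge b_t+1$ for all $t\le K$. Therefore
\[
K\eta^2/4\le\Phi_K(\xi^*)\le\tfrac12\ln\det\Big(I+\sum_tc_tc_t^\top\Big)+\tfrac\eta2\norm{\xi^*}^2,
\]
which proves the bound. All iterates lie in the span of the cuts. We maintain an orthonormal basis of this span at cost $O(dt)$ per cut. In that basis a recentering step costs $O(t\min\{t,d\}^2)=O(dt^2)$.
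\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} If $g=0$ occurs, the output is $w^*$. Otherwise it suffices to show that a phase starting with $P(y_0)-P^*\le\Delta$ ends with $P(y)-P^*\le\Delta/2$. Suppose it does not. Since $P(y)$ never increases, $P(y)-P^*>\Delta/2$ in every round of the phase.

Put $\xi^*=(w^*-y_0)/\varrho$. Strong convexity gives $\norm{w^*-y_0}^2\le4\Delta/\lambda$, so $\norm{\xi^*}^2\le T$. By the definition of $u$,
\[
\varrho(\xi-\xi^*)=\tfrac1\tau(u-z)-\big(\tfrac1\tau-1\big)(y-z)+(z-w^*).
\]
Consider a round that adds a cut. The test in Algorithm~\ref{alg:inner} and convexity of $P$ give
\begin{align*}
\varrho\ip g{\xi-\xi^*}&\ge\frac{\norm g_*^2}{2\tau}-\Big(\frac1\tau-1\Big)\big(P(y)-P(z)\big)+P(z)-P^*\\
&=\frac{\norm g_*^2}{2\tau}-\frac{P(y)-P(z)}\tau+P(y)-P^*
\ \ge\ \frac{\norm g_*^2}{2\tau}+\frac\Delta4\ \ge\ \sqrt{\frac\Delta{2\tau}}\,\norm g_* .
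\end{align*}
This says that $\ip c{\xi-\xi^*}\ge1$.

Let $\hat R=R/(\lambda T^2)\succeq I$. Every cut has $c^\top\hat R^{-1}c=8\tau T$. If the phase makes $K$ cuts, monotonicity and concavity of $\ln\det$ give
\[
\ln\det\Big(I+\sum_tc_tc_t^\top\Big)\le\ln\det\hat R+\sum_tc_t^\top\hat R^{-1}c_t\le2T+8\tau TK .
\]
Lemma~\ref{lem:cut} now yields $K\le3C_0T+K/2$, so $K\le6C_0T<1/\tau$. Every other round lowers $P(y)$ by at least $\tau\Delta/4$, so there are at most $4/\tau$ of those. This contradicts the total of $5/\tau$ rounds.

\emph{Updates and calls.} There are at most $\lceil\log_2(\Delta_0/\epsilon)\rceil$ phases of $O(T)$ rounds each. By Lemma~\ref{lem:inner}, a round takes $O(n\ln(7n))$ updates in conditional expectation. Under the fixed rule an update needs one call, and each initialization or test needs $O(n)$ calls.

\emph{Choice of the metric.} Parts (a) and (b) follow from Lemma~\ref{lem:metric}. For (c) and (d), take $\Pi$ from \eqref{fd} applied to $\Sigma$, and put $F=I+\Gamma\Pi$. The examples $F^{-1/2}x_i$ have condition number
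\[
\tr(F^{-1}\Sigma)\le2\Gamma_k+1 .
\]
Their average loss $f(F^{-1/2}\,\cdot\,)$ still satisfies $\mathcal E\ge-\frac\lambda2\norm h^2$, because $F\succeq I$. Apply Lemma~\ref{lem:metric} to these examples, using case (i) for (c) and case (ii) with $l_i=0$ for (d). Choose the smallest permitted $T\ge k\ln(3+\Gamma)$, and call the resulting pair $(\tilde R,q)$.

Put $R=F^{1/2}\tilde RF^{1/2}$. The substitution $w\mapsto F^{1/2}w$ shows that $(R,q)$ satisfies \eqref{adm} for the original examples. Also $R\succeq\lambda T^2I$, and
\[
\ln\det\big(R/(\lambda T^2)\big)\le T+k\ln(1+\Gamma)\le2T .
\]

\emph{Arithmetic for $m=1$.} The sketches cost $O(ndT)$. After a factorization costing $O(dT^2)$, the matrix $R^{-1}$ can be applied in $O(dT)$ operations. We store all vectors $R^{-1}x_i$, at cost $O(ndT)$. An update then costs $O(d)$, an initialization or test costs $O(nd+dT)$, and a cut costs $O(dT^2)$.
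\end{proof}

\subsection*{C\quad The lower bound}
The idea of hiding a small eigenvalue in a Wishart matrix, and of reducing from a spectral estimation problem, is due to Braverman et al.\ \cite{bhsw}. Here the matrix is the average of $n$ noisy summands.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
First take $d=m=\lambda=x_i=1$, $\tilde L_i=\Gamma$ and $\phi_i(a)=-b_ia$, with independent standard Gaussian $b_i$ of average $\bar b$. Success means $|w-\bar b|\le|\bar b|/100$. If $N\le n/2$, then $\bar b$ is conditionally Gaussian with variance at least $1/(2n)$. The success probability is then at most
\[
\Pr\big(|\bar b|>2/\sqrt n\big)+\Pr\big(|w-\bar b|\le0.02/\sqrt n\big)<0.3 .
\]
Thus $N>n/2$. Put $k=\lfloor(\Gamma/(C_1\sqrt n))^{2/5}\rfloor$. It remains to prove $N+n=\Omega(nk)$ when $k\ge C_2\ln(2n)$, where $C_1,C_2$ are large constants.

\emph{The instance.} Let $\mathrm{GOE}(s)$ be the law on symmetric $k\times k$ matrices with density proportional to $\exp(-\norm Z_F^2/(2s))$. Let $W$ be a standard $k\times k$ Wishart matrix with $k+1$ degrees of freedom. Let $Z_1,\dots,Z_n\sim\mathrm{GOE}(nk)$ be independent of each other and of $W$, with average $\bar Z$. Put $A_i=W+Z_i-\bar Z$. The law $\pi$ of $A=(A_i)$ has density
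\[
p(A)\propto\exp\Big(-\tfrac12\tr W-\tfrac1{2nk}\sum_i\norm{A_i-W}_F^2\Big)\mathbf 1\{W\succ0\},\qquad W=\tfrac1n\sum_iA_i .
\]
Translating the density of $W$ shows that $\pi(W\succeq tI)=e^{-kt/2}$ for $t\ge0$. Let $W'$ be $W$ plus an independent standard Gaussian outer product. Then $\E\tr W'^{-1}=k$, and interlacing gives $\tr W^{-1}\le\norm{W^{-1}}_2+\tr W'^{-1}$. These two terms exceed $10k$ and $20k$, respectively, with probability at most $0.05$ each. Hence
\begin{equation}\label{trinv}
\pi(\tr W^{-1}\le30k)\ge0.9 .
\end{equation}

Take $X_i=I_k$, $\lambda=10^{-4}/k$ and $\phi_i(a)=\frac12a^\top(A_i-\lambda I)a-b^\top a$. By standard Gaussian norm bounds, with probability at least $1-10^{-4}$ we have both $W\succeq\lambda I$ and $\norm{A_i-\lambda I}_2\le Ck\sqrt n=:\tilde L_i$ for all $i$, for an absolute constant $C$. On this event $f$ is convex and the condition number is at most $C_1k^{5/2}\sqrt n\le\Gamma$.

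\emph{Reduction.} We have $P(0)=0$ and $-2P^*=b^\top W^{-1}b$. For a uniform sign vector $b$, this quantity has mean $\tr W^{-1}$ and variance at most $2(\tr W^{-1})^2$ (Hutchinson's estimator). Draw a large constant number of such $b$. For each, run the algorithm a large constant number of times and keep the largest value of $-2P(w)$. The average estimates $\tr W^{-1}$ within relative error $10^{-3}$, with failure probability below $10^{-3}$ under $\pi$. It uses $J=O(N+n)$ products $A_iv$.

Fix the random choices so that the failure bound still holds. Suppose $J\le\gamma nk$, where $\gamma\le1/100$ is a small constant chosen below. We may assume that exactly $J$ queries are made, and that the queries to each $A_i$ are orthonormal. Let $\Pi_i$ project onto their span, let $\bar\Pi=\frac1n\sum_i\Pi_i$, and put $Q=I-\bar\Pi$.

\emph{A shift that the estimator cannot see.} The map $\Psi_t(A)=(A_i+t(I-\Pi_i))_i$ preserves the transcript and has inverse $\Psi_{-t}$. It also preserves Lebesgue measure. To see this, let $\pi_0$ be the law of $n$ independent $\mathrm{GOE}(nk)$ matrices. By rotation invariance and induction on the queries, given the transcript, the blocks $(I-\Pi_i)A_i(I-\Pi_i)$ are independent GOE matrices on the unexplored subspaces under $\pi_0$, and the rest of each $A_i$ is determined. Dividing by the Gaussian density expresses Lebesgue measure as a mixture of Lebesgue measures on these affine fibers. The map $\Psi_t$ translates each fiber.

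Put $U=\sum_i\tr(A_i\Pi_i)$ and $Y=U-\sum_i\tr(W\Pi_i)$. Whenever $W\succ0$ and $W+tQ\succ0$,
\begin{equation}\label{ratio}
\ln\frac{p(\Psi_tA)}{p(A)}=-\frac t2\Big(k-\frac Jn\Big)+\frac{tY}{nk}-\frac{t^2}{2nk}\sum_i\norm{\Pi_i-\bar\Pi}_F^2 ,
\end{equation}
and the last sum is at most $J$.

\emph{Bounding $Y$.} Under $\pi_0$, $U\sim N(0,Jnk)$ and $W\sim\mathrm{GOE}(k)$. Under both $\pi$ and $\pi_0$, the tuple $(A_i-W)_i$ has the same law and is independent of $W$. The Wishart normalizing constant is $2^{O(k^2)}\prod_{j=1}^k(\frac{j-1}2)!$. By Stirling's formula its logarithm is $\frac{k(k+1)}4\ln k+O(k^2)$, and the same holds for the normalizing constant of $\mathrm{GOE}(k)$. Since $\E_\pi\norm W_F^2=O(k^3)$, we obtain $\mathrm{KL}(\pi\|\pi_0)=O(k^2)$. The Donsker--Varadhan inequality gives
\[
\E_\pi\frac{U^2}{4Jnk}\le\mathrm{KL}(\pi\|\pi_0)+\ln\E_{\pi_0}e^{U^2/(4Jnk)}=O(k^2).
\]
Also $|Y|\le|U|+J\norm W_2$ and $\E_\pi\norm W_2=O(k)$. Thus $\E_\pi|Y|=O(\sqrt\gamma\,nk^2)$. Choose $\gamma$ so that $\mathcal Y=\{|Y|\le nk^2/8\}$ has probability at least $0.9$.

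\emph{Contradiction.} On $\mathcal Y$, the right side of \eqref{ratio} is at least $2$ for $t=-8/k$, and at least $-6$ for $t=8/k$. The first bound and measure preservation give $\pi(\mathcal Y\cap\{W\succ\frac8kQ\})\le e^{-2}$. Together with \eqref{trinv}, this shows that
\[
\mathcal G=\mathcal Y\cap\{W\not\succ\tfrac8kQ\}\cap\{\tr W^{-1}\le30k\}
\]
has probability at least $0.6$.

On $\mathcal G$, the matrix $M=\frac8kW^{-1/2}QW^{-1/2}\succeq0$ has a unit eigenvector $e$ with eigenvalue at least $1$. Since $Q\preceq I$, we have $e^\top W^{-1}e\ge k/8$. Hence
\[
\tr W^{-1}-\tr\big(W+\tfrac8kQ\big)^{-1}=\tr\big(W^{-1}M(I+M)^{-1}\big)\ge\tfrac12e^\top W^{-1}e\ge\tfrac k{16}\ge\tfrac1{480}\tr W^{-1}.
\]
No number is within relative error $10^{-3}$ of both traces. So for each $A\in\mathcal G$, the estimator fails at $A$ or at $\Psi_{8/k}A$. Its failure probability $\delta$ therefore satisfies $\delta\ge e^{-6}(0.6-\delta)$. This gives $\delta>10^{-3}$, a contradiction. Hence $J>\gamma nk$.
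\end{proof}

\end{document}
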